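# A bias-corrected Graphical Nadaraya–Watson estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The Graphical Nadaraya–Watson (GNW) estimator predicts the label of a node in a latent position graph by the mean label of its neighbours. Gjorgjevski proved that its variance is of order $1/\deg$, and controlled its bias through smoothness and a shrinking bandwidth. We show that the bias can instead be learned from the data. In every latent position model and at every sample size, our estimator has integrated risk at most
$$\inf_u\Big\{\|\mathrm{bias}-u\|^2+\frac{C\|u\|_k}{\sqrt{\deg}}\Big\}+\frac{C}{\deg}.$$
Here $u$ ranges over two-layer networks whose inputs are neighbourhood averages of arbitrary unobserved functions, and $\|u\|_k$ is the total weight of the network. The choice $u=0$ gives the known bound. The new term is minimax optimal, and no estimator that is linear in the labels satisfies the inequality. We deduce consistency on arbitrarily sparse graphs without smoothness, on any Polish latent space. For Gaussian positions and a Gaussian kernel of bandwidth $h$, we find the threshold $\deg\gg1+h^4$ for learning multi-index functions, whatever the latent dimension.

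## 1 Introduction

### 1.1 Node regression and Latent Position Models

**Local averaging.** In a latent position model [3], every node has a hidden position, and a kernel turns pairs of positions into edge probabilities. Node regression asks for the label of one node, given the graph and the other labels. Gjorgjevski [1] analysed the average over the neighbours. For any kernel, its variance is of the order of the inverse expected degree. Its bias is $O(h^\alpha)$ when the regression function is $\alpha$-Hölder and the kernel is compactly supported with bandwidth $h$.

**Subsequent work.** Gjorgjevski, Keriven, Barthelmé and De Castro [2] develop these bounds for the integrated risk. They also study the Estimated Nadaraya–Watson (ENW) estimator, which first recovers latent distances and attains the classical nonparametric rate in certain regimes. For an arbitrary kernel that may vary with the sample size, we know of no published improvement of the GNW bound.

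**Related results.** Tang, Sussman and Priebe [4] prove universal consistency of vertex classification for a fixed universal kernel on a compact space. Borgs, Chayes, Cohn and Ganguly [5] estimate a fixed integrable graphon from a sparse graph. Keriven and Viegas [6] bound node-level generalization errors by covering numbers. Mao, Wu and Xu [7] study the recovery of latent positions in high dimension. When positions are observed, universally consistent classification is possible in every separable metric space [8].

### 1.2 Framework

Let $\mu$ be a probability measure on a Polish space $\Omega$, and let $k:\Omega^2\to[0,1]$ be symmetric and measurable. The pairs $(X_i,\epsilon_i)$, $i\le n+1$, are i.i.d. with $X_i\sim\mu$. The labels satisfy
$$Y_i=f(X_i)+\epsilon_i,\qquad |f|\le B,\qquad E[\epsilon_i\mid X_i]=0,\qquad E[\epsilon_i^2\mid X_i]\le\sigma^2 .$$
For $i<j$, the edge indicator is $a_{ij}=a_{ji}=I(U_{ij}\le k(X_i,X_j))$. The $U_{ij}$ are uniform on $[0,1]$ and independent of each other and of everything else.

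We observe the graph and $Y_1,\dots,Y_n$, and we know $B$. With $X=X_{n+1}$, the risk of a prediction $\hat f$ is
$$R(\hat f)=E(\hat f-f(X))^2 .$$
We write $S^2=B^2+\sigma^2$, $\|\cdot\|$ for the norm of $L^2(\mu)$, and $C$ for absolute constants. The model may change with $n$.

### 1.3 Expected local degrees

Put $c(x)=\int k(x,z)\mu(dz)$ and $d_n(x)=nc(x)$. A neighbour of a node at $x$ has position law $\nu_x(dz)=k(x,z)\mu(dz)/c(x)$. If $c(x)=0$, we let $\nu_x$ be the point mass at $x$. The neighbourhood average of a bounded function $g$ is
$$Pg(x)=\int g\,d\nu_x ,$$
written $b_n(g,x)$ in [1]. The degrees enter our bounds only through
$$\Delta(t)=E\min\{1,t/d_n(X)\},\qquad \delta=\Delta(1).$$
For $1\le t\le t'$ we have
$$\min(1,t/n)\le\Delta(t)\le\Delta(t')\le (t'/t)\,\Delta(t).\tag{1}$$
Also, $\Delta(t_n)\to0$ if and only if $d_n(X)/t_n\to\infty$ in probability.

### 1.4 Plain and corrected estimators: similarities and differences

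Integrating the variance bound of [1, Lemma 2.6], and using the trivial bound where $d_n(x)<1$, gives
$$R(\hat f_{GNW})\le2\|f-Pf\|^2+CS^2\delta .\tag{2}$$
The bias $f-Pf$ can be large even when the graph is very informative. In a bipartite model with $f=\pm1$ on the two sides, $Pf=-f$.

**Corrections.** Fix an activation $\varphi$, either $\varphi(s)=s_+=\max(s,0)$ or $\varphi(s)=s$. A *correction* is a finite sum
$$u=\sum_l\alpha_l\,\varphi(Pg_l),\qquad g_l:\Omega\to[-1,1]\text{ measurable}.$$
Let $\|u\|_k$ be the infimum of $\sum_l|\alpha_l|$ over all such representations of $u$. The functions $g_l$ are unknown and need not be smooth. For both activations, $\|u\|_\infty\le\|u\|_k$ and $\|Pg\|_k\le2\|g\|_\infty$.

**The improvement.** Theorem 4.1 gives a single estimator such that, in every model,
$$R(\hat f)\le\inf_u\Big\{\|f-Pf-u\|^2+CS\|u\|_k\sqrt\delta\Big\}+CS^2\delta .\tag{3}$$
Taking $u=0$ recovers (2), and hence the integrated GNW rates of [1, 2] for Hölder functions. Other choices of $u$ remove the smoothness and geometric assumptions from the consistency statement (Theorem 4.2) and give dimension-free rates (Theorem 4.3).

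The term $\|u\|_k\sqrt\delta$ is optimal (Theorem 4.4). With $\varphi(s)=s_+$, inequality (3) fails for every estimator that is linear in the labels (Theorem 4.5). This includes GNW, its higher-order versions in [1], and ENW with any distance-recovery algorithm and any bandwidth chosen from the graph.

### 1.5 Strategy

We set aside a third of the nodes as anchors. Given the anchors, the remaining nodes form an i.i.d. sample whose features are their edges to the anchors. We treat the unobserved values $g_l(X_j)$ at the anchors as free parameters. Each neuron then has as many parameters as there are training labels. It still does not overfit, because a normalized adjacency row has Euclidean length $\deg^{-1/2}$.

Several ingredients are borrowed.

- The norm $\|\cdot\|_k$ is modelled on the norms for shallow networks of Barron [9] and Bach [10], and on their analogues for functions of a measure [11].
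- Feeding adjacency rows to a neural network is the idea behind LINKX [12].
- Rademacher bounds through the Frobenius norm of a graph matrix appear in El-Yaniv and Pechyony [13].
- Our loss is a matching loss in the sense of [14], and least squares on a segment is the basic step of Audibert's star algorithm [15].

**Outline.** Section 2 bounds the cost of fitting a correction. Section 3 bounds the remaining bias and removes the tuning parameter. Section 4 contains the main results.

## 2 Bounding the variance

### 2.1 The estimator at a fixed level

Assume $n\ge11$ and put $m=\lfloor(n+1)/3\rfloor$, so that $m\ge n/4$ and $m-1\ge n/6$. Fix three disjoint sets of $m$ nodes: anchors $A$, training nodes $T$, and validation nodes $V$, with $n+1\in V$. Fix $t\ge1$. For $i\in T\cup V$ define
$$a_i=(a_{ij})_{j\in A},\qquad D_i=\sum_{j\in A}a_{ij},\qquad \bar Y_i=\frac{\sum_{j\in A}a_{ij}Y_j}{\max(D_i,1)},\qquad w_i=\frac{a_i}{\max(D_i,t)} .$$
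Thus $\bar Y_i$ is the GNW estimator computed from the anchors. We drop the index when $i=n+1$.

A *network* is a finite sum $N(w)=\sum_l\alpha_l\varphi(\langle\gamma_l,w\rangle)$ with $\gamma_l\in[-1,1]^A$. Its weight is $|N|=\sum_l|\alpha_l|$.

Let $[z]$ denote the projection of $z$ onto $[-B,B]$, and put
$$\ell(y,z)=(y-z)^2-(|z|-B)_+^2 .$$
Since $\partial_z\ell=2([z]-y)$, this loss is convex and $2(|y|+B)$-Lipschitz in $z$. If $|y|\le B$, then $|z-y|=|[z]-y|+(|z|-B)_+$, so
$$([z]-y)^2\le\ell(y,z)\le(z-y)^2 .\tag{4}$$

Let $\hat N$ be a measurably chosen network that minimizes, up to an error of $B^2/n$,
$$\hat L(N)+\frac{|N|^2}{t},\qquad\text{where }\ \hat L(N)=\frac1m\sum_{i\in T}\ell\big(Y_i,\bar Y_i+N(w_i)\big).\tag{5}$$
By continuity, this infimum and the suprema below can be restricted to rational parameters, which settles measurability. The level-$t$ prediction at node $i$ is
$$F_t(a_i)=[\bar Y_i+\hat N(w_i)].$$

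### 2.2 The decoupling argument

Write $\mathcal A=(X_j,\epsilon_j)_{j\in A}$. Two facts follow directly from the model. The second is a form of the decoupling in [1].

**(D1)** Given $\mathcal A$, the triples $(X_i,\epsilon_i,a_i)$, $i\in T\cup V$, are i.i.d. Given $(\mathcal A,X_i,a_i)$, the noise $\epsilon_i$ is centred with variance at most $\sigma^2$.

**(D2)** Given $(X,a)$ only, the pairs $(X_j,Y_j)$ at the $D$ anchors adjacent to node $n+1$ are i.i.d. Each such $X_j$ has law $\nu_X$. Each such $Y_j$ has mean $Pf(X)$ and second moment at most $S^2$.

**Lemma 2.1.** *For $t\ge1$,*
$$\Pr(D<t)\le E\frac{t}{\max(D,t)}\le8\Delta(t).$$

*Proof.* The ratio equals $1$ when $D<t$, which gives the first inequality. It is always at most $\min\{1,2t/(D+1)\}$. Given $X=x$, the variable $D$ is binomial with parameters $m$ and $c(x)$. For $c(x)>0$, as in [1, Lemma 2.1],
$$E\Big[\frac1{D+1}\,\Big|\,X=x\Big]=\frac{1-(1-c(x))^{m+1}}{(m+1)c(x)}\le\frac4{d_n(x)} .$$
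So the conditional mean of the ratio is at most $\min\{1,8t/d_n(x)\}$. Integrate over $x$. □

### 2.3 Upper bounds

We use two published contraction inequalities. Let $\eta_i$ be independent uniform signs, and let $z_i(\theta)$ and $q(\theta)$ be real functions of a parameter $\theta$.

If each $\psi_i$ is $\lambda_i$-Lipschitz, then [16, Lemma 5] gives
$$E\sup_\theta\Big\{\sum_i\eta_i\psi_i(z_i(\theta))-q(\theta)\Big\}\le E\sup_\theta\Big\{\sum_i\eta_i\lambda_iz_i(\theta)-q(\theta)\Big\}.\tag{6}$$
If $\varphi$ is $1$-Lipschitz, $\varphi(0)=0$ and the $z_i$ are bounded, then [17, Theorem 4.12] gives
$$E\sup_\theta\Big|\sum_i\eta_i\varphi(z_i(\theta))\Big|^2\le4E\sup_\theta\Big|\sum_i\eta_iz_i(\theta)\Big|^2.\tag{7}$$

**Lemma 2.2.** *Let $N^*$ be a network that is a measurable function of $\mathcal A$, with $|N^*|\le r$. Then*
$$R(F_t)\le E\,\ell\big(f(X),\bar Y+N^*(w)\big)+\frac{r^2}t+513\,S^2\Delta(t).$$

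*Proof.* For a fixed network $N$, let $L(N)=E[\ell(Y_{n+1},\bar Y+N(w))\mid\mathcal A]$. Put
$$\Gamma=\sup_N\big\{L(N)-\hat L(N)-|N|^2/t\big\}.$$
The definition of $\hat N$ gives
$$L(\hat N)\le\hat L(N^*)+r^2/t+B^2/n+\Gamma .$$
By (D1), $E\hat L(N^*)=EL(N^*)$. Also by (D1), replacing $Y_{n+1}$ with $f(X)$ in $L(N)$ subtracts $E\epsilon_1^2$, whatever $N$ is. So (4) yields
$$R(F_t)\le E\,\ell\big(f(X),\bar Y+N^*(w)\big)+r^2/t+B^2/n+E\Gamma .$$
Since $B^2/n\le S^2\Delta(t)$ by (1), it remains to show that $E\Gamma\le512S^2\Delta(t)$.

Conditionally on $\mathcal A$, symmetrize with an independent copy of the training sample, giving half of the penalty to each copy. Then apply (6) with $\lambda_i=2(|Y_i|+B)$. This gives
$$E\Gamma\le2E\sup_N\Big\{\frac1m\sum_{i\in T}\eta_i\lambda_iN(w_i)-\frac{|N|^2}{2t}\Big\}\le2E\sup_{s\ge0}\Big\{sZ-\frac{s^2}{2t}\Big\}=t\,EZ^2,$$
where, by positive homogeneity of $\varphi$,
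$$Z=\sup_{\gamma\in[-1,1]^A}\Big|\frac1m\sum_{i\in T}\eta_i\,\varphi(\lambda_i\langle\gamma,w_i\rangle)\Big| .$$
By (7) and the Cauchy–Schwarz inequality over the $m$ anchors,
$$EZ^2\le\frac4{m^2}E\Big(\sum_{j\in A}\Big|\sum_{i\in T}\eta_i\lambda_iw_{ij}\Big|\Big)^2\le\frac4m\sum_{i\in T}E\Big[\lambda_i^2\sum_{j\in A}w_{ij}^2\Big].$$
Now $\sum_jw_{ij}^2\le1/\max(D_i,t)$, and $E[\lambda_i^2\mid X_i,a_i]\le16S^2$ by (D1). Lemma 2.1 therefore gives $t\,EZ^2\le512S^2\Delta(t)$. □

## 3 Controlling the bias

### 3.1 An oracle network

**Lemma 3.1.** *For every correction $u$ and every $t\ge1$,*
$$R(F_t)\le\|f-Pf-u\|^2+\frac{3\|u\|_k^2}t+569\,S^2\Delta(t).$$

*Proof.* Write $u=\sum_l\alpha_l\varphi(Pg_l)$ and $r=\sum_l|\alpha_l|$. Let $N^*$ have the coefficients $\alpha_l$ and the vectors $\gamma_l=(g_l(X_j))_{j\in A}$. Put $\omega=D/\max(D,t)\in[0,1]$.

If $D\ge1$, then $N^*(w)=\omega\sum_l\alpha_l\varphi(\bar g_l)$, where $\bar g_l$ is the mean of $g_l(X_j)$ over the adjacent anchors. By (D2), $\bar g_l$ has conditional mean $Pg_l(X)$ and conditional variance at most $1/D$. Hence
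$$E\big[\,|N^*(w)-\omega u(X)|\ \big|\ X,a\big]\le\frac{\omega r}{\sqrt D}\le\frac r{\sqrt{\max(D,t)}} .$$
If $D=0$, the left side vanishes. The function $\ell(f(X),\cdot)$ is $4B$-Lipschitz, and
$$\frac{4Br}{\sqrt{\max(D,t)}}\le\frac{2r^2}t+\frac{2B^2t}{\max(D,t)} .$$
So (4) and Lemma 2.1 give
$$E\,\ell\big(f(X),\bar Y+N^*(w)\big)\le E\big(\bar Y+\omega u(X)-f(X)\big)^2+\frac{2r^2}t+16B^2\Delta(t).\tag{8}$$

We bound the square on the right conditionally on $(X,a)$. If $D=0$, it is at most $B^2$. If $D\ge1$, its conditional mean is at most $S^2/D+(Pf+\omega u-f)^2(X)$, by (D2). Convexity in $\omega$ gives
$$(Pf+\omega u-f)^2\le(Pf+u-f)^2+4B^2I(D<t).$$
Applying Lemma 2.1 at levels $1$ and $t$, we find that the first term on the right of (8) is at most
$$\|f-Pf-u\|^2+8S^2\Delta(1)+32B^2\Delta(t).$$
Insert these bounds in Lemma 2.2 and take the infimum over representations of $u$. □

### 3.2 Adapting to the bias

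The best level $t$ depends on the unknown model. We combine the levels two at a time. This needs only second moments of the noise and loses no logarithmic factor.

**Lemma 3.2.** *Condition on $\mathcal A$, and let $F,G:\{0,1\}^A\to[-B,B]$ be fixed. Let $\hat\theta\in[0,1]$ minimize the empirical squared error of $G+\theta(F-G)$ on $q$ labelled nodes of $V$. Then*
$$R\big(G+\hat\theta(F-G)\big)\le\min\{R(F),R(G)\}+40S^2/q .$$

*Proof.* Put $H=F-G$ and $v=EH^2$. We may assume $v>0$. Let $\theta^*$ minimize $R(G+\theta H)$ on $[0,1]$, and put $\xi=Y-G-\theta^*H$ and $s=\hat\theta-\theta^*$. Given the $q$ nodes, the excess risk over $\theta^*$ is
$$\mathcal E=vs^2-2sE[\xi H]\ge vs^2,$$
where the inequality is the first-order condition for $\theta^*$.

Let $\hat E$ denote the empirical mean. The definition of $\hat\theta$ gives $s^2\hat EH^2-2s\hat E[\xi H]\le0$. Subtracting this from $\mathcal E$ and using $|s|\le1$, we get
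$$\mathcal E\le|s|Z,\qquad Z=|(\hat E-E)H^2|+2|(\hat E-E)\xi H| .$$
The two bounds on $\mathcal E$ imply $\mathcal E\le Z^2/v$. Finally, $|H|\le2B$, and (D1) gives $E\xi^2H^2\le(4B^2+\sigma^2)v$. Thus
$$EZ^2\le\frac{2EH^4+8E\xi^2H^2}q\le\frac{40S^2v}q .\qquad\square$$

**The corrected estimator.** Let $J=\lfloor\log_2(m-1)\rfloor$. Choose disjoint sets $V_0,\dots,V_{J-1}\subset V\setminus\{n+1\}$ with $|V_j|=\lfloor(m-1)2^{-j-1}\rfloor$. Put $G_J=F_{2^J}$. For $j=J-1,\dots,0$, let $G_j$ be the convex combination of $F_{2^j}$ and $G_{j+1}$ with least squared error on $V_j$. Our estimator is
$$\hat f=G_0(a_{n+1}).$$
For $n\le10$ we set $\hat f=0$.

## 4 Risk convergence for a random point

### 4.1 Main results

**Theorem 4.1.** *For either activation, every model of Section 1.2, every $n$, every correction $u$ and every $t\ge1$,*
$$R(\hat f)\le\|f-Pf-u\|^2+\frac{6\|u\|_k^2}t+CS^2\Delta(t).\tag{9}$$
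*Consequently (3) holds, and so does*
$$R(\hat f)\le\|f-u\|^2+\frac{6(\|u\|_k+2B)^2}t+CS^2\Delta(t).\tag{10}$$

*Proof.* If $n\le10$, or if $t\ge2^{J+1}$ (so that $t\ge m$), then $\Delta(t)\ge1/10$ by (1). In these cases (9) follows from $R(\hat f)\le4B^2$.

Otherwise choose $j\le J$ with $2^j\le t<2^{j+1}$. Given $\mathcal A$, the functions $F_{2^l}$ and $G_{l+1}$ are independent of the data at $V_l$ and at node $n+1$. Lemma 3.2 therefore gives
$$R(G_l)\le\min\{R(F_{2^l}),R(G_{l+1})\}+40S^2/|V_l|\qquad(l<J).$$
We have $|V_l|\ge(m-1)2^{-l-2}\ge n2^{-l}/24$. Iterating from $l=0$ and using (1), we obtain
$$R(\hat f)\le R(F_{2^j})+1920\,S^2\,2^j/n\le R(F_{2^j})+1920\,S^2\Delta(t).$$
Lemma 3.1 at level $2^j$ now proves (9).

For (3), take $t=\max\{1,\|u\|_k/(S\sqrt\delta)\}$ and use $\Delta(t)\le t\delta$. For (10), apply (9) to the correction $u-Pf$. □

**Consistency without smoothness.** Fix $\Omega$ with a compatible metric, and fix $\mu$, $f$ and $\sigma$. Let $k_n$ be any sequence of kernels, with averaging operators $P_n$. We say that the sequence has *limit* $\nu^\infty$, a Markov kernel on $\Omega$, if for every bounded Lipschitz $g$,
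$$P_ng(X)\to P_\infty g(X):=\int g\,d\nu^\infty_X\quad\text{in probability.}$$
We call the sequence *local* if $\nu^\infty_x$ is the point mass at $x$. This holds whenever the maximal edge length tends to zero, as in [1].

**Theorem 4.2.** *Let $f$ be any measurable function with $|f|\le B$.*

1. *If the kernels are local and $d_n(X)\to\infty$ in probability, then $R(\hat f)\to0$ for either activation.*
2. *If the kernels have a limit $\nu^\infty$ and $d_n(X)\to\infty$ in probability, then for $\varphi(s)=s_+$,*
$$\limsup_nR(\hat f)\le E\operatorname{Var}\big(f(X)\mid\nu^\infty_X\big).$$
*The right side is zero if $x\mapsto\nu_x^\infty$ is injective.*
3. *If $d_n(X)$ does not tend to infinity in probability and the law of $f(X)$ has no atoms, then no estimator has risk tending to zero.*

*Proof.* Suppose the degrees diverge. Let $u=\sum_l\alpha_l\varphi(P_\infty g_l)$ be a finite sum with bounded Lipschitz $g_l$. The corrections $u_n=\sum_l\alpha_l\varphi(P_ng_l)$ have bounded norms and converge to $u$ in $L^2(\mu)$. Apply (10) to $u_n$, let $n\to\infty$, and then let $t\to\infty$. This gives
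$$\limsup_nR(\hat f)\le\|f-u\|^2 .$$
For local kernels, these sums $u$ include all bounded Lipschitz functions, which are dense in $L^2(\mu)$. This proves part 1.

For part 2, it suffices to show that the sums are dense in $L^2(\mathcal G)$, where $\mathcal G$ is the $\sigma$-field generated by $x\mapsto\nu_x^\infty$. Let $\psi\in L^2(\mathcal G)$ be orthogonal to all of them. Then $\psi$ is orthogonal to $(P_\infty g-s)_+$ for every $s\in\mathbb R$ and every bounded Lipschitz $g$. By piecewise linear approximation, $\int\psi\, e^{iP_\infty g}d\mu=0$.

Since $P_\infty$ is linear, uniqueness of Fourier transforms gives $E[\psi\mid P_\infty g_1,\dots,P_\infty g_q]=0$ for every finite family. The functions $P_\infty g$ generate $\mathcal G$, so $\psi=0$. If $x\mapsto\nu_x^\infty$ is injective, then $\mathcal G$ is the whole Borel $\sigma$-field, because an injective Borel map between Polish spaces sends Borel sets to Borel sets.

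For part 3, the probability $E(1-d_n(X)/n)^n$ that node $n+1$ is isolated is at least some $b>0$ along a subsequence. On this event, any estimator equals a random variable $\zeta$ determined by the first $n$ nodes, hence independent of $X$. Choose $r>0$ with $\sup_y\Pr(|f(X)-y|\le r)\le b/2$. With probability at least $b/2$, the node is isolated and $|f(X)-\zeta|>r$. The risk is then at least $r^2b/2$. □

**Arbitrary dimension.** Consider the model
$$\mu=\mathcal N(0,I_p),\qquad k(x,z)=\rho\exp\big(-|x-z|^2/(2h^2)\big),$$
where $p$, $h$ and $\rho\in(0,1]$ depend on $n$ in any way.

**Theorem 4.3.** *In this model, take $\varphi(s)=s_+$ and keep $B$ and $\sigma$ fixed.*

1. *Let $f_0=\sum_l\alpha_lI(\langle e_l,x\rangle>s_l)$ be a finite sum with unit vectors $e_l$, and put $\Lambda=\sum_l|\alpha_l|$. Then*
$$R(\hat f)\le2\|f-f_0\|^2+C(\Lambda^2+S^2)\,\big(\Delta(1+h^4)\big)^{1/4}.$$
2. *Let $f(x)=F(\langle e_1,x\rangle,\dots,\langle e_q,x\rangle)$, where $F:\mathbb R^q\to[-B,B]$ is a fixed measurable function and the $e_l$ are unknown orthonormal vectors. Then $R(\hat f)\to0$ provided that*
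$$d_n(X)/(1+h^4)\to\infty\quad\text{in probability.}\tag{11}$$
3. *If $\rho\le1/2$ and (11) fails, then no estimator has risk tending to zero for $f(x)=B\operatorname{sign}(x_1)$, even if it is given the model and $X_1,\dots,X_n$.*

*Proof.* Put $\tau=1/(1+h^2)$, $\beta=\tau/\sqrt{1-\tau}$ and $\kappa=\sqrt{1+h^4}$. Completing the square shows that $\nu_x=\mathcal N(\tau x,(1-\tau)I_p)$. Since $\beta^{-2}=h^2+h^4$, we have
$$1/(2\kappa)\le\min(1,\beta)\le2/\kappa .$$

*Part 1.* For a unit vector $e$ and $s\in\mathbb R$, let $g(z)=\operatorname{sign}(\langle e,z\rangle-\tau s)$. With $\Phi$ the standard normal distribution function,
$$Pg(x)=2\Phi\big(\beta(\langle e,x\rangle-s)\big)-1 .$$
Fix $0<\eta\le1$. We have $Pg(x)\le0$ when $\langle e,x\rangle\le s$. Since $2\Phi(y)-1\ge y/2$ on $[0,1]$, we have $Pg(x)\ge\eta/(4\kappa)$ when $\langle e,x\rangle\ge s+\eta$.

Put $M=4\kappa/\eta$. The correction $(MPg)_+-(MPg-1)_+$ takes values in $[0,1]$ and has norm at most $2M+1\le9\kappa/\eta$. It equals $I(\langle e,x\rangle>s)$ outside a slab of measure at most $\eta$. Summing over $l$ gives a correction $u$ with
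$$\|f_0-u\|\le\Lambda\sqrt\eta,\qquad\|u\|_k\le9\kappa\Lambda/\eta .$$
Take $\eta=\Delta(\kappa^2)^{1/4}$ and $t=\kappa^2\eta^{-3}$. Then $\|u\|_k^2/t\le81\Lambda^2\eta$ and $1/t\le\eta$, while $\Delta(t)\le\eta$ by (1). Inequality (10) proves the claim.

*Part 2.* Indicators of half-spaces span a dense subspace of $L^2(\mathcal N(0,I_q))$. Indeed, a finite signed measure that vanishes on all half-spaces has zero Fourier transform. So $\|f-f_0\|$ can be made arbitrarily small with $\Lambda$ independent of $n$. Condition (11) says that $\Delta(\kappa^2)\to0$, and part 1 applies.

*Part 3.* There are $K\ge1$ and $b>0$ such that, along a subsequence, the set
$$\Omega_n=\{x:\ d_n(x)\le K\kappa^2,\ 0<|x_1|\le K\}$$
has measure at least $b$. Let $x'$ be $x$ with its first coordinate negated. This reflection preserves $\mu$, $c$ and $\Omega_n$.

Given $X=x$, the pairs $(X_i,a_{i,n+1})$, $i\le n$, are i.i.d. Given these pairs, the law of the remaining data does not depend on $x$. For $y,y'\in[0,1/2]$ we have $|\sqrt{1-y}-\sqrt{1-y'}|\le|\sqrt y-\sqrt{y'}|$. Hence the Hellinger affinity between the laws of one pair under $x$ and $x'$ is at least
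$$1-\int\Big(\sqrt{k(x,z)}-\sqrt{k(x',z)}\Big)^2\mu(dz)=1-2c(x)\big(1-e^{-\beta^2x_1^2/2}\big).$$
On $\Omega_n$ this is at least $1-8K^3/n$. For large $n$, the affinity of the full data is therefore at least $e^{-16K^3}$.

By Le Cam's inequality, the integral of the minimum of two densities is at least half their squared affinity. Since $(y-B)^2+(y+B)^2\ge2B^2$, the conditional risks at $x$ and $x'$ sum to at least $B^2e^{-32K^3}$. Integrating over $\Omega_n$ bounds the risk away from zero. □

### 4.2 Lower bounds

The next theorem shows that the new term in (3) has the right order in both the degree and the norm.

**Theorem 4.4.** *Let $B=\sigma=1$, $1\le d\le n/2$ and $d^{-1/2}\le r\le d^{1/2}$. For either activation, let $\mathcal F_r$ be the set of corrections $f$ with $|f|\le1$ and $\|f\|_k\le r$. In every model with $d_n(x)\ge d$ for all $x$,*
$$\sup_{f\in\mathcal F_r}R(\hat f)\le\frac{Cr}{\sqrt d} .$$
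*There is such a model, with standard Gaussian noise, in which every estimator $\tilde f$, even one given all latent positions, satisfies*
$$\sup_{f\in\mathcal F_r}R(\tilde f)\ge\frac r{400\sqrt d} .$$

*Proof.* For the upper bound, apply (3) with $u=f-Pf$, whose norm is at most $3r$. Then use $\delta\le1/d\le r/\sqrt d$.

*The model.* Let $Q=\lfloor n/(2d)\rfloor\ge n/(4d)$. Let $M$ be the largest power of two not exceeding $r\sqrt d$, so that $M\le d$. Let $H$ be the Sylvester–Hadamard matrix of order $M$. It is symmetric, has entries $\pm1$, and satisfies $H^2=MI$. Take $\mu$ uniform on $\{1,\dots,Q\}\times\{1,\dots,M\}\times\{\pm1\}$, and
$$k\big((q,i,s),(q',j,s')\big)=I(q=q')\,\frac{1+ss'H_{ij}}2 .$$
Every expected degree equals $n/(2Q)\ge d$.

*The prior.* Let
$$\mathcal K=\{v\in\mathbb R^M:\ |v|_\infty\le1,\ |Hv|_\infty\le\sqrt M\}.$$
Šidák's inequality [18] states that $\Pr(\max_l|\xi_l|\le1)\ge\prod_l\Pr(|\xi_l|\le1)$ for every centred Gaussian vector $\xi$. So $\mathcal K$ has standard Gaussian measure at least $0.68^{2M}$, and volume at least $(\sqrt{2\pi}\cdot0.68^2)^M\ge1$.

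Draw $\theta=(\theta_1,\dots,\theta_Q)$ uniformly from $\mathcal K^Q$. Its differential entropy is nonnegative. Put $b=\frac12\sqrt{M/d}\le1$ and
$$f(q,i,s)=bs\,\theta_{q,i},\qquad g(q,j,s')=bs'(H\theta_q)_j .$$
Then $Pg(q,i,s)=bs(H^2\theta_q)_i/M=f(q,i,s)$, and $|g|\le b\sqrt M\le r/2$. Hence $f\in\mathcal F_r$.

*The Bayes risk.* The positions determine the graph, so an estimator is a function $\tilde f$ on $\Omega$ built from $(X_i,Y_i)_{i\le n}$. Put $\tilde\theta_{q,i}=(\tilde f(q,i,1)-\tilde f(q,i,-1))/(2b)$. By convexity, the Bayes risk is at least $b^2v$, where $v=E|\tilde\theta-\theta|^2/(QM)$.

The mutual information between $\theta$ and the sample is at most the mean Kullback–Leibler divergence from the model with $f=0$, hence at most $nb^2/2$. So the conditional entropy of $\theta$ is at least $-nb^2/2$. Gaussian laws maximize entropy for a given second moment, and therefore
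$$\frac{QM}2\log(2\pi ev)\ge-\frac{nb^2}2\ge-\frac{QM}2 .$$
Thus $v\ge1/(2\pi e^2)$. Since $b^2\ge r/(8\sqrt d)$ and $16\pi e^2<400$, the claim follows. □

Call an estimator *linear* if it equals $\sum_{i\le n}W_iY_i$, where the weights are functions of the graph. These functions may be chosen with full knowledge of the model. The next proof uses a dimension count in the spirit of [9].

**Theorem 4.5.** *Let $p,M\ge2$, $B=1$ and $\sigma\le1$. Let $\mu$ be uniform on $[-1,1]^p$, and let $f(x)=x_1\cdots x_p$. Divide $[-1,1]$ into $M$ equal intervals. Put $k(x,z)=1$ if $x_l$ and $z_l$ lie in the same interval for some $l$, and $k(x,z)=0$ otherwise. Then every linear estimator has risk at least*
$$3^{-p}\big(1-n/(M-1)^p\big).$$
*With $\varphi(s)=s_+$, the corrected estimator has risk at most $C_p(M^{-2}+\sqrt{M/n})$, where $C_p$ depends only on $p$.*

For example, take $p=2$ and $M=\lceil n^{2/3}\rceil$. Asymptotically, no linear estimator improves on the prediction $0$, whereas $R(\hat f)=O(n^{-1/6})$.

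*Proof.* Let $\bar x_l$ be the midpoint of the interval containing $x_l$. Then $\bar f=\prod_l\bar x_l$ is the average of $f$ on each of the $M^p$ cubes, and $|f-\bar f|\le p/M$.

*Linear estimators.* By Jensen's inequality, removing the noise does not increase the risk. Let $\pi$ act on $\Omega$ by permuting the intervals through translations, uniformly at random and independently in each coordinate. It preserves $\mu$ and $k$, so the noiseless risk is the same for $f$ and for $f\circ\pi$.

Fix $X_1,\dots,X_n$. Each weight $W_i$ is then a function of $X$ that is constant on cubes. These functions span a space $\mathcal V$ of dimension at most $n$, which does not depend on $\pi$. The prediction, as a function of $X$, lies in $\mathcal V$. If $(v_j)$ is an orthonormal basis of $\mathcal V$, the conditional risk is therefore at least
$$\|f\|^2-\sum_j\langle f\circ\pi,v_j\rangle^2=3^{-p}-\sum_j\langle\bar f\circ\pi,v_j\rangle^2 .$$

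In one coordinate, consider the second-moment operator of the randomly permuted step function $\bar x_l$. It commutes with permutations, annihilates constants, and has trace at most $1/3$. It is thus a multiple of the projection onto the $(M-1)$-dimensional space of centred step functions, with norm at most $1/(3(M-1))$. Taking the tensor product gives
$$E_\pi\langle\bar f\circ\pi,v_j\rangle^2\le3^{-p}(M-1)^{-p},$$
which proves the lower bound.

*The corrected estimator.* Here $c=1-(1-1/M)^p$ lies in $[1/M,p/M]$, so $\delta\le M/n$. For $g_l(z)=z_l$, integration over the complement of the neighbourhood of $x$ gives
$$Pg_l(x)=\lambda\bar x_l,\qquad\lambda=\frac{(1-1/M)^{p-1}}{Mc}\ge\frac{2^{1-p}}p .$$
For $s\in\{\pm1\}^p$, put $g_s=p^{-1}\sum_ls_lg_l$. The polarization identity reads
$$\bar f=\frac{(p/\lambda)^p}{2^pp!}\sum_ss_1\cdots s_p\,(Pg_s)^p .$$
On $[-1,1]$, the function $\psi(y)=y^p$ satisfies
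$$\psi(y)=\psi(-1)+\psi'(-1)(y+1)_++\int_{-1}^1\psi''(z)(y-z)_+\,dz .$$
Riemann sums now show that $\bar f$ is a uniform limit of corrections of norm at most $C_p$. Apply (10) with $t=\delta^{-1/2}$. □

### 4.3 Discussion

**Remark 4.6 (Short edges do not suffice for GNW).** Let $\mu$ be uniform on $[0,1]$. Let $f$ be the indicator of a Borel set such that both it and its complement have positive measure in every interval. Put $k_n(x,z)=I(|x-z|\le h_n,\ f(x)\ne f(z))$. If $h_n\to0$ slowly enough, the degrees diverge and part 1 of Theorem 4.2 applies. However, $P_nf=1-f$, so the risk of GNW tends to $1$.

**Remark 4.7 (Curse of dimensionality).** In the Gaussian model,
$$d_n(x)=n\rho\,(1+h^{-2})^{-p/2}\exp\big(-|x|^2/(2+2h^2)\big).$$
For $f=\operatorname{sign}(x_1)$, the bound (2) tends to zero only if $h\to0$ and $nh^p\to\infty$. This forces $p=o(\log n)$. By contrast, for $h^2=p$, condition (11) reads $p=o(\sqrt{n\rho})$.

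**Remark 4.8 (Risk at a fixed point).** Inequality (3) has no pointwise analogue. In the model of Theorem 4.4, take any power of two $M\ge2n$. The two functions $f_\pm(q,i,s)=\pm sI(q=i=1)$ are of the form $Pg$ with $|g|\le1$. With probability at least $1/2$, no labelled node lies in their support. So at $x=(1,1,1)$, every estimator has risk at least $1/2$ for one of them, however large the degree.

**Remark 4.9 (Particular models).** Theorem 4.4 concerns the worst model with a given degree. In particular models, such as those where [2] recovers distances, other estimators can be faster. Those gains can be kept. Any estimator run on the subgraph induced by $A\cup\{i\}$ is a function of $a_i$, once the anchor labels and the edges among anchors are given. Clip it, and reserve half of $V$ for one more application of Lemma 3.2. The result satisfies Theorem 4.1, and its risk exceeds that of the other estimator with $m$ labels by at most $CS^2/n$.

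**Remark 4.10 (Computation).** For $\varphi(s)=s$, a network is a linear form $\langle\theta,w\rangle$ whose least weight is $|\theta|_\infty$. Then (5) is a convex quadratic program, and $\hat f$ is computable in polynomial time. This version satisfies Theorems 4.1 and 4.4 for corrections $u=Pg$, and part 1 of Theorem 4.2. For $\varphi(s)=s_+$ our guarantees are statistical only: we do not know a polynomial-time algorithm that achieves them.
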